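# Online Learning to Rank with Changing Items via Constrained Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning to rank with linear features and unknown examination probabilities. Li, Lattimore and Szepesvári (2019) gave a phased algorithm for a fixed set of items and left changing item sets open. We resolve this problem with DesignRank, which has no phases and solves a constrained optimal design at every position of every list. With $d$ features, $K$ positions and $n\ge d^3$ rounds, its regret is $\widetilde O(d\sqrt{Kn}+K\sqrt{dn})$, and we prove a lower bound that matches up to logarithmic factors. The algorithm runs in polynomial time and its regret does not depend on the number of items. The item sets may be chosen adaptively, and the clicks within a list may be arbitrarily correlated. For users who scan the list from the top down, changing one parameter gives regret $\widetilde O(d\sqrt{Kn})$ when $n\ge Kd^2$, which is again optimal.

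## 1 Introduction

*Online learning to rank* is a sequential problem in which a learner shows a list of $K$ items, sees which of them are clicked, and tries to collect many clicks over $n$ rounds. It models search, advertising and recommendation (Radlinski et al., 2008; Kveton et al., 2015). A click requires the user to examine a position and to be attracted by its item, and these two events are not observed separately. *General click models* (Zoghi et al., 2017; Lattimore et al., 2018) place few restrictions on examination. Li et al. (2019) combined such a model with attractiveness that is linear in $d$ features. Their algorithm, RecurRank, has regret $O(K\sqrt{dn\log(Ln)})$ on a fixed set of $L$ items.

In applications the set is rarely fixed. Items come and go, and their features depend on the query. Li et al. (2019) leave this case open, which leads to our question:

> *Can one learn to rank at the optimal rate, in polynomial time, when examination is unknown and the items change in every round?*

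Neither of the standard approaches answers it.

- Optimistic algorithms accept changing items in the cascade model (Li et al., 2016), where the clicks reveal which positions were examined. In a general model, each observation is multiplied by an unknown factor that depends on the items above it.
- RecurRank keeps this factor constant by fixing the set of items above a position for a whole phase. It therefore needs those items to stay available.

For linear bandits, Mukherjee, Zhu and Kveton (2023) showed how to use optimal design without phases. In each round, their algorithm CODE takes the plausible action that most increases the determinant of the design matrix. The optimality of this choice bounds the uncertainty of the unknown best action, whatever the current action set is. We build on this idea, which meets two obstacles in ranking:

1. The unknown examination factors bias least squares.
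2. The $K$ clicks of a round can be correlated. Widening the confidence sets by $\sqrt K$ to allow for this gives the suboptimal rate $dK\sqrt n$, even when examination is known.

Our contributions are as follows.

- We give a constrained design for one position, and an update that makes progress at every positive examination probability. The design maximizes the trace of a matrix square root in place of a log determinant. This choice controls correlated clicks.
- We prove that the resulting algorithm, DesignRank, has regret $\widetilde O(d\sqrt{Kn}+K\sqrt{dn}+Kd^2)$ for adaptively changing items. The middle term disappears for top-down users. Even on a fixed set of $2^{\Theta(d)}$ items, the leading terms improve on RecurRank by a factor of $\sqrt{\min\{d,K\}}$, up to logarithms.
- We show that both leading terms are necessary.

Section 2 gives the model and Section 3 the design. Section 4 treats one position, Section 5 whole lists, and Section 6 lower bounds. Section 7 concludes.

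## 2 Problem Formulation

We write $[k]=\{1,\dots,k\}$ and $\|x\|_M^2=x^\top Mx$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Negative powers of a singular matrix are taken on its range. The notation $\widetilde O$ hides logarithms of $d$, $K$, $n$ and the norm bound $S$ below.

In round $t\in[n]$, the learner sees an item set $\mathcal A_t\subset\mathbb R^d$ with $K\le|\mathcal A_t|\le L$. Each item has $\|a\|\le1$ and *attractiveness* $\alpha(a)=\langle a,\theta_*\rangle\in[0,1]$. The parameter is unknown, with $\|\theta_*\|\le S$ for a known $S\ge1$. The learner shows a list $A_t=(A_t(1),\dots,A_t(K))$ of distinct items and observes clicks $C_{t,k}\in\{0,1\}$ satisfying
$$\mathbb P(C_{t,k}=1\mid\mathcal F_t,A_t)=\chi_t(A_t,k)\,\alpha(A_t(k)).$$
The *examination function* $\chi_t$ is unknown and takes values in $[0,1]$. The joint law of the clicks is otherwise arbitrary, and depends on the learner's current random draws only through $A_t$. The environment may choose $\mathcal A_t$, $\chi_t$ and this law using the past. The $\sigma$-field $\mathcal F_t$ contains the past and these choices, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

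Let $A_t^*$ list the $K$ most attractive items of $\mathcal A_t$ in decreasing order. We assume, for all $t$, $A$ and $k$:

- **(A1)** $\chi_t(A,k)$ depends only on the first $k-1$ entries of $A$.
- **(A2)** $\chi_t(A,1)=1$.
- **(A3)** $\chi_t(A,k)\ge\chi_t(A_t^*,k)$.

The model of Li et al. (2019) satisfies (A1) and (A3). There, the first position has a constant examination probability that is the largest of all, so (A2) holds after absorbing this constant into $\theta_*$. As in their work, the regret is
$$R_n=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\Big(\chi_t(A_t^*,k)\alpha(A_t^*(k))-\chi_t(A_t,k)\alpha(A_t(k))\Big).$$

Users are *top-down* if, in addition,
$$\mathbb P(C_{t,k}=1\mid\mathcal F_t,A_t,C_{t,1},\dots,C_{t,k-1})=\xi_{t,k}\,\alpha(A_t(k)),$$
where $\xi_{t,k}\in[0,1]$ is determined by $\mathcal F_t$ and the first $k-1$ items and clicks. Examples are the cascade model and the position-based model with independent clicks.

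## 3 Ranking via Constrained Optimal Design

Suppose that we must fill one position from a set $\mathcal B$ of items. We hold a positive definite matrix $V$ that summarizes past data, and an estimate $\hat\theta$ with $\hat\alpha(b)=\langle b,\hat\theta\rangle>0$ on $\mathcal B$. Let the *leader* $a$ maximize $\hat\alpha$ over $\mathcal B$. For $b\in\mathcal B$, define
$$\Delta_b=\hat\alpha(a)-\hat\alpha(b),\qquad \rho_b=\frac{\hat\alpha(b)}{\hat\alpha(a)}\in(0,1],\qquad z_b=V^{-1/2}(b-\rho_ba).$$
Given a budget $\gamma>0$, we seek a distribution $p$ on $\mathcal B$ that solves
$$\max_p\ \operatorname{tr}\Big[\Big(\sum_b p_bz_bz_b^\top\Big)^{1/2}\Big]\qquad\text{s.t.}\qquad\sum_bp_b\Delta_b\le\gamma.\tag{1}$$
For the chosen $p$, write $\Sigma=\sum_bp_bz_bz_b^\top$ and $\sigma=\operatorname{tr}\Sigma^{1/2}$. As in CODE, the objective rewards uncertainty relative to $V$, and the constraint limits exploration of poor items. Our constraint is on the average estimated gap, whereas CODE compares confidence bounds. Two further differences address the obstacles above.

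**(1) Artificial Ties.** Our estimate predicts the value zero for $b-\rho_ba$. An unknown examination factor cannot change a prediction of zero. Any systematic signal along this vector is therefore evidence of estimation error.

**(2) The Square Root.** We update $\hat\theta$ along $\Sigma^{-1/2}z_b$. This vector has second moment at most $I$, which limits how well $K$ such vectors can align, whichever of them are clicked. The update reduces the error in the seminorm given by $\Sigma^{1/2}$. The optimality condition of (1) bounds every $z_b$ in the dual norm.

### 3.1 Computing the Design

We need that optimality condition only up to a factor of two. Running times count arithmetic operations and treat eigendecompositions as exact.

**Lemma 3.1 (Approximate Design).** *In time $O((Ld^2+d^3)\log 2L)$, one can find a feasible $p$ such that every $z_b$ lies in the range of $\Sigma$ and*
$$z_b^\top\Sigma^{-1/2}z_b\le2(1+\Delta_b/\gamma)\,\sigma.\tag{2}$$

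*Proof.* If all $z_b$ vanish, put all mass on $a$. Otherwise keep only the items with $z_b\ne0$ and work in the span of their vectors. Let $q_b=\gamma/(\gamma+\Delta_b)$. For a positive probability vector $\nu$ on these items, define
$$M(\nu)=\sum_b\nu_bq_bz_bz_b^\top\succ0,\qquad\phi_b(\nu)=\frac{q_b\,z_b^\top M(\nu)^{-1/2}z_b}{\operatorname{tr}M(\nu)^{1/2}}.$$

We claim that $\log\phi_b$ is convex. For $z\neq0$, the function $1/(z^\top M^{-1}z)=\min_{\langle x,z\rangle=1}x^\top Mx$ is positive and concave in $M$. Hence $z^\top M^{-1}z$ is log-convex. By Hölder's inequality, so is
$$z^\top M^{-1/2}z=\frac1\pi\int_0^\infty z^\top(M+\tau I)^{-1}z\;\tau^{-1/2}\,d\tau.$$
Since $\operatorname{tr}M^{1/2}$ is positive and concave, the claim follows.

Start from the uniform vector $\nu^1$ and iterate $\nu_b^{i+1}=\nu_b^i\phi_b(\nu^i)$. The iterates are positive probability vectors, because $\sum_b\nu_b\phi_b(\nu)=1$. Let $\bar\nu$ be the average of the first $J=\lceil\log_22L\rceil$ of them. By convexity,
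$$\log\phi_b(\bar\nu)\le\frac1J\sum_{i=1}^J\log\frac{\nu_b^{i+1}}{\nu_b^i}\le\frac{\log L}J\le\log2.$$
Set $p_b=\bar\nu_bq_b$ and give the remaining mass to $a$, which has $z_a=0$ and $\Delta_a=0$. Then $\Sigma=M(\bar\nu)$, which gives (2). Feasibility follows from $q_b\Delta_b\le\gamma$. ∎

### 3.2 Related Ranking and Optimal Design Works

The closest result is that of Li et al. (2019). We know of no earlier regret bound for their model with changing items. For the cascade model with features, Vial et al. (2022) obtain $\widetilde O(\sqrt{nd(d+K)})$ for large $n$, which we do not improve in that special case. Ermis et al. (2020) study position-based ranking with features empirically. Chen et al. (2026) treat position effects in multinomial logit bandits, a different model.

Several of our tools come from earlier work. Learning position by position goes back to Radlinski et al. (2008), and randomized comparisons of items are central to TopRank (Lattimore et al., 2018). Lykouris et al. (2020) study unknown multiplicative factors for finitely many arms. Krishnamurthy et al. (2018) remove unknown additive terms by randomization.

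Charging regret to an online estimation error is the method of Abe and Long (1999) and Foster and Rakhlin (2020). Foster et al. (2020) pair it with a log-determinant design, and our rescaling by $q_b$ follows Zhu et al. (2022). Our update has the form of the online Newton step (Hazan et al., 2007).

The objective in (1) is a classical matrix mean (Pukelsheim, 2006). Lemma 3.1 uses the multiplicative algorithm of Silvey et al. (1978), with the averaging argument that Cohen et al. (2019) gave for the John ellipsoid. The new ingredients are the artificial ties and the use of this objective against correlated feedback.

## 4 One Position: A Warm-Up

Consider a position with unknown examination probability $\chi$. A *comparison step* computes $p$ by Lemma 3.1, draws $b\sim p$, and tosses a fair coin. It shows $b$ on heads and the leader $a$ on tails.

Let $X$ be the item shown and $C$ its click. Put $y=C$ on heads and $y=-\rho_bC$ on tails. The step returns $g$ and $H$, where
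$$s=\min\Big\{\sigma,\frac1{4\sigma}\Big\},\qquad u=\Sigma^{-1/2}z_b,\qquad g=\frac{2s}K\,y\,u,\qquad H=\frac sK\,\Sigma^{1/2},$$
and $s=0$ if $\sigma=0$. These definitions give
$$y^2\le C,\qquad\mathbb E[uu^\top]\preceq I,\qquad s^2\le K\operatorname{tr}H=\min\{\sigma^2,1/4\}.\tag{3}$$

In this section we assume that the estimate has the right order of magnitude:
$$\hat\alpha(b)/2\le\alpha(b)\le2\hat\alpha(b)\qquad\text{for all }b\in\mathcal B.\tag{4}$$
Write $\varepsilon=V^{1/2}(\theta_*-\hat\theta)$ and $\alpha_{\max}=\max_{b\in\mathcal B}\alpha(b)$.

### 4.1 Regret Analysis

**Theorem 1.** *Under (4), a comparison step satisfies*
$$\chi\big(\alpha_{\max}-\mathbb E\,\alpha(X)\big)\le2\gamma+\frac{3K}{2\gamma}\,\chi\,\varepsilon^\top H\varepsilon+32K\,\mathbb E[C]\operatorname{tr}H.$$

The first term pays for exploration. The second is proportional to the progress of the update, by the next lemma. The third will be charged to the growth of $V$.

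**Lemma 4.1 (Moments).** *We have $\mathbb E[g]=\chi H\varepsilon$. Under (4), we also have $\chi\alpha_{\max}\le8\mathbb E[C]$, and $\mathbb E[Cf(u)]\le8\mathbb E[C]\,\mathbb E[f(u)]$ for every $f\ge0$.*

*Proof.* Since $\langle b-\rho_ba,\hat\theta\rangle=0$,
$$\alpha(b)-\rho_b\alpha(a)=\langle z_b,\varepsilon\rangle.\tag{5}$$
Thus $\mathbb E[y\mid b]=\frac\chi2\langle z_b,\varepsilon\rangle$, and $\mathbb E[g]=\frac{\chi s}K\Sigma^{-1/2}\Sigma\,\varepsilon=\chi H\varepsilon$.

By (4), $\alpha_{\max}\le2\hat\alpha(a)\le4\alpha(a)$. The leader is shown with probability at least $1/2$, so $\mathbb E[C]\ge\chi\alpha(a)/2\ge\chi\alpha_{\max}/8$. The last claim follows from $\mathbb E[Cf(u)]\le\chi\alpha_{\max}\mathbb E[f(u)]$. ∎

**Proof of Theorem 1.** If $\sigma>1/2$, then $K\operatorname{tr}H=1/4$. The left side is then at most $8\mathbb E[C]$, which equals the third term.

Otherwise $s=\sigma$. Let $Q=K\varepsilon^\top H\varepsilon=\sigma\,\varepsilon^\top\Sigma^{1/2}\varepsilon$. The Cauchy–Schwarz inequality and (2) give, for every $b\in\mathcal B$,
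$$|\langle z_b,\varepsilon\rangle|\le\sqrt{2(1+\Delta_b/\gamma)Q}\le\frac{\gamma+\Delta_b}2+\frac Q\gamma.$$
Equation (5) can be rewritten as
$$\alpha(b)-\alpha(a)=\langle z_b,\varepsilon\rangle-\Delta_b\,\frac{\alpha(a)}{\hat\alpha(a)},$$
where the ratio lies in $[1/2,2]$. Taking $b$ to be the best item gives $\alpha_{\max}-\alpha(a)\le\gamma/2+Q/\gamma$. Averaging over $p$ and using the constraint in (1) gives
$$\alpha(a)-\mathbb E\,\alpha(X)\le\frac12\sum_bp_b\big(2\Delta_b+|\langle z_b,\varepsilon\rangle|\big)\le\frac{3\gamma}2+\frac Q{2\gamma}.$$
Add the two bounds and multiply by $\chi\le1$. ∎

## 5 Lists with Changing Items

To enforce (4), we occasionally *probe* an item by showing it first, where examination is certain. Let $m=d+K$ in general, and let $m=d$ if users are known to be top-down. Set
$$\ell=\log(16dKnS),\qquad r^2=10d\ell,\qquad\eta=\frac{d\ell}{\sqrt{Kn}},\qquad\gamma=\ell\sqrt{\frac{md}{Kn}}.$$

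The probes feed a weighted ridge regression with estimate $\bar\theta_t$ and matrix $W_t$. As in Zhou et al. (2021) and Vial et al. (2022), its weights are inverse variance bounds. Define
$$\mathcal E_t=\{\theta:\|\theta-\bar\theta_t\|_{W_t}\le r\},\qquad w_t(a)=r\|a\|_{W_t^{-1}},$$
$$\mathcal B_t=\{a\in\mathcal A_t:\langle a,\bar\theta_t\rangle>3w_t(a)\}.$$
We call the items of $\mathcal B_t$ *calibrated*. Every parameter in $\mathcal E_t$ gives them positive values. Let $a_t^\circ$ be an uncalibrated item of largest width $w_t$, and let $v_t=\min\{1,4w_t(a_t^\circ)\}$. If all items are calibrated, let $v_t=0$.

> **Algorithm 1: DesignRank**
>
> Initialize $W_1=I/S^2$, $V_1=I/(KS^2)$ and $\bar\theta_1=\theta'_1=0$. For $t=1,\dots,n$:
>
> 1. Observe $\mathcal A_t$ and set $\hat\theta_t=\arg\min_{\theta\in\mathcal E_t}\|\theta-\theta_t'\|_{V_t}$.
> 2. If $v_t\ge\eta$, probe by putting $a_t^\circ$ in position 1.
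> 3. Fill the empty positions from the top. At each one, run a comparison step with $(\hat\theta_t,V_t)$ on the calibrated items not yet listed. If none is left, use any unlisted item.
> 4. Show the list and observe the clicks. Summing over the comparison positions $k$, set $g_t=\sum_kg_{t,k}$ and $G_t=\sum_kC_{t,k}H_{t,k}$. Update
> $$V_{t+1}=V_t^{1/2}(I+G_t)V_t^{1/2},\qquad\theta'_{t+1}=\hat\theta_t+V_{t+1}^{-1}V_t^{1/2}g_t.$$
> 5. Without a probe, leave $W$ and $\bar\theta$ unchanged. After a probe, update
> $$W_{t+1}=W_t+\frac{a_t^\circ a_t^{\circ\top}}{v_t},\qquad\bar\theta_{t+1}=\bar\theta_t+W_{t+1}^{-1}a_t^\circ\,\frac{C_{t,1}-\langle a_t^\circ,\bar\theta_t\rangle}{v_t}.$$

A round takes $O(K(Ld^2+d^3)\log2L)$ operations and one projection onto an ellipsoid.

### 5.1 Regret Analysis

**Theorem 2.** *Under (A1)–(A3), DesignRank with $m=d+K$ satisfies*
$$R_n\le1000\big(\ell\sqrt{mdKn}+Kd^2\ell^2\big).$$
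*For top-down users, the same statement holds with $m=d$.*

The general bound is $\widetilde O(d\sqrt{Kn}+K\sqrt{dn})$ once $n\ge d^2\min\{d,K\}$. The top-down bound is $\widetilde O(d\sqrt{Kn})$ once $n\ge Kd^2$. Section 6 shows that both are tight up to logarithms.

**Proof Sketch of Theorem 2.** Appendix A proves the following four lemmas and the theorem in full. Let $I_t$ be the indicator that $\theta_*\in\mathcal E_j$ for all $j\le t$. It is $\mathcal F_t$-measurable and nonincreasing, and $I_1=1$. The first lemma shows that probing is cheap and makes Theorem 1 applicable.

**Lemma 5.1 (Calibration).**

- *(a) If $I_t=1$, then $\hat\theta_t$ satisfies (4) on $\mathcal B_t$, and $\alpha(a)\le v_t$ on $\mathcal A_t\setminus\mathcal B_t$.*
- *(b) The sum of $v_t$ over the probing rounds is at most $640d^2\ell^2$.*
- *(c) $\mathbb P(I_n=0)\le2e^{-\ell}$.*

The second lemma plays the role of the elliptical potential lemma.

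**Lemma 5.2 (Design Growth).** *On every sample path, $\sum_{t=1}^n\operatorname{tr}G_t\le4d\ell$.*

Let $\varepsilon_t=V_t^{1/2}(\theta_*-\hat\theta_t)$. The *progress* of round $t$ is
$$P_t=\mathbb E_t\sum_k\chi_t(A_t,k)\,\varepsilon_t^\top H_{t,k}\varepsilon_t,$$
where the sum is over comparison positions. The third lemma compares the noise of the update with the growth of the design. It is the only place where the joint law of the clicks matters.

**Lemma 5.3 (Correlated Clicks).** *If $I_t=1$, then*
$$\mathbb E_t\|g_t\|^2\le\frac{32(d+K)\ell}K\,\mathbb E_t\operatorname{tr}G_t+\frac{d+K}{Kn}.$$
*If users are also top-down, then $\mathbb E_t\|g_t\|^2\le\frac{64d}K\,\mathbb E_t\operatorname{tr}G_t+\frac12P_t$.*

A potential argument turns these two lemmas into a bound on the total progress.

**Lemma 5.4 (Total Progress).** *In both cases of Theorem 2, $\sum_{t=1}^n\mathbb E[I_tP_t]\le200\,md\ell^2/K$.*

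By (A3), it suffices to compete at each position with the best item not yet listed. Summing Theorem 1 over positions and rounds gives main terms of order $\gamma Kn+md\ell^2/\gamma$, which our choice of $\gamma$ balances.

## 6 Lower Bounds

**Theorem 3.** *Let $d\ge3$, $n\ge d^2$ and $S=2$. For every algorithm, there are instances with $\chi_t\equiv1$ such that:*

- *(a) the clicks are independent, there are $K2^{d-2}$ items, and $R_n\ge d\sqrt{Kn}/48$;*
- *(b) the clicks are correlated, there are $2K$ items in each round, and $R_n\ge K\sqrt{dn}/40$.*

The proof, in Appendix B, is a standard hypercube argument. The instance in (a) is top-down. With no restriction on the number of items, Theorems 2 and 3 give the following rates.

| Users | Minimax regret, up to logarithms | Range |
|---|---|---|
| Arbitrary click dependence | $d\sqrt{Kn}+K\sqrt{dn}$ | $n\ge d^2\min\{d,K\}$ |
| Top-down | $d\sqrt{Kn}$ | $n\ge Kd^2$ |

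When $K\ge d$, the first rate is already tight with $2K$ items per round.

## 7 Conclusions and Future Work

Solving a constrained design afresh at every position makes it possible to rank changing items under unknown examination, in polynomial time and at the minimax rate. The design criterion is what allows the optimal rate under arbitrary click correlations.

Three questions remain. We do not know whether the additive term $Kd^2$ is necessary. When $K<d$ and the item sets are small, a better dependence on $d$ may be possible; on small fixed sets, RecurRank achieves one. Finally, our probes need the first position to be examined with the same probability in every round, and we do not know how to drop this condition efficiently.

## A Upper Bound Proofs

Within a round, we drop the index $t$ from quantities attached to a position, and write $\chi_k=\chi_t(A_t,k)$. The set of comparison positions is $\mathcal F_t$-measurable. Let $\mathcal G_k$ be generated by $\mathcal F_t$ and the learner's draws at positions before $k$. Then $s_k$ and $H_k$ are $\mathcal G_k$-measurable, and so is $\chi_k$ by (A1). Given all the learner's draws, $C_k$ has mean $\chi_k\alpha(A_t(k))$. Section 4 therefore applies conditionally on $\mathcal G_k$.

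### A.1 Proof of Lemma 5.1

**Step 1 (Calibrated items).** If $I_t=1$, both $\theta_*$ and $\hat\theta_t$ lie in $\mathcal E_t$. Their values on an item $a$ lie in $[\mu-w,\mu+w]$, where $\mu=\langle a,\bar\theta_t\rangle$ and $w=w_t(a)$. If $\mu>3w$, then $\mu+w<2(\mu-w)$, which gives (4). Otherwise $\alpha(a)\le\min\{1,4w\}\le v_t$. This proves (a).

**Step 2 (Cost of probing).** In a probing round, let $x_t=a_t^\circ/\sqrt{v_t}$ and $h_t=\|x_t\|^2_{W_t^{-1}}$. In other rounds let $h_t=0$. Probes have $v_t\ge\eta\ge(Kn)^{-1/2}$, so
$$\sum_t\log(1+h_t)=\log\frac{\det W_{n+1}}{\det W_1}\le d\log(1+nS^2/\eta)\le2d\ell.\tag{6}$$
A probe has $w_t(a_t^\circ)\ge v_t/4$, so $h_t\ge v_t/(16r^2)$ and $\log(1+h_t)\ge v_t/(32r^2)$. The sum in (b) is thus at most $64r^2d\ell=640d^2\ell^2$.

**Step 3 (One-step change).** Consider a probing round with $I_t=1$. Let $f=\langle x_t,\theta_*-\bar\theta_t\rangle$ and $\omega=(C_{t,1}-\alpha(a_t^\circ))/\sqrt{v_t}$. By (A2) and (a), we have $\mathbb E_t\omega=0$, $\mathbb E_t\omega^2\le1$ and $\omega^2\le1/v_t$. Expanding the update and using $\|x_t\|^2_{W_{t+1}^{-1}}=h_t/(1+h_t)$ gives
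$$\|\theta_*-\bar\theta_{t+1}\|^2_{W_{t+1}}-\|\theta_*-\bar\theta_t\|^2_{W_t}=D_t+D_t',$$
where
$$D_t=\frac{h_t\omega^2}{1+h_t},\qquad D_t'=-\frac{f^2+2f\omega}{1+h_t}.$$
Set $D_t=D_t'=0$ in all other rounds.

**Step 4 (Concentration).** In the rounds of Step 3, we claim that
$$0\le D_t\le1,\qquad\mathbb E_t\exp\Big(\frac{-f\omega}{2(1+h_t)}\Big)\le\exp\Big(\frac{f^2}{4(1+h_t)}\Big).$$
If $v_t=1$, these follow from $|\omega|\le1$ and Hoeffding's lemma. If $v_t<1$, then $w_t(a_t^\circ)=v_t/4$, so $h_t\le v_t$ and $|f\omega|\le1/4$. The first claim follows directly, and the second follows from $e^x\le1+x+x^2$ on $[-1,1]$.

Hence, in every round, $\mathbb E_te^{D_t'/4}\le1$ and $\mathbb E_te^{D_t}\le1+2\mathbb E_tD_t\le(1+h_t)^2$. Apply Ville's inequality to the two resulting supermartingales and use (6). With probability at least $1-2e^{-\ell}$, for all $t\le n$,
$$\sum_{j\le t}D_j\le4d\ell+\ell,\qquad\sum_{j\le t}D_j'\le4\ell.$$
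On this event, $I_t=1$ implies $\|\theta_*-\bar\theta_{t+1}\|^2_{W_{t+1}}\le1+4d\ell+5\ell\le r^2$. Induction proves (c). ∎

### A.2 Proof of Lemma 5.2

At a comparison position, $V_t^{1/2}\Sigma_kV_t^{1/2}$ is an average of the matrices $(b-\rho_ba)(b-\rho_ba)^\top$. Its norm is at most $4$, so $\|\Sigma_k^{1/2}V_t^{1/2}\|\le2$. Since $s_k\le1$,
$$\|V_{t+1}\|\le\|V_t\|+2\|V_t\|^{1/2}\le\big(\|V_t\|^{1/2}+1\big)^2.$$
Consequently,
$$\sum_t\log\det(I+G_t)=\log\frac{\det V_{n+1}}{\det V_1}\le2d\log\big(1+nS\sqrt K\big)\le2d\ell.$$
By (3), $\operatorname{tr}G_t\le1/4$. Therefore $\log\det(I+G_t)\ge\log(1+\operatorname{tr}G_t)\ge\frac12\operatorname{tr}G_t$, and the lemma follows. ∎

### A.3 Proof of Lemma 5.3

**Step 1 (A bound for every click pattern).** Define
$$N_k=K+\|u_k\|^2,\qquad Y_k=\frac{u_ku_k^\top}{N_k},\qquad Y=\sum_kY_k.$$
For a unit vector $x$, the Cauchy–Schwarz inequality and $y_k^2\le C_k$ give
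$$\langle x,g_t\rangle^2\le\frac4{K^2}\Big(\sum_kC_ks_k^2N_k\Big)\,x^\top Yx.$$
Maximize over $x$. Since $\|Y\|\le\ell+e^{\|Y\|-\ell}\le\ell+e^{-\ell}\operatorname{tr}e^Y$ and $s_k^2\le1/4$,
$$\|g_t\|^2\le\frac{4\ell}{K^2}\sum_kC_ks_k^2N_k+\frac{e^{-\ell}}{K^2}\sum_kN_k\operatorname{tr}e^Y.\tag{7}$$

**Step 2 (First term).** By (3), $\mathbb E[N_k\mid\mathcal G_k]\le K+d$. Lemma 4.1 and (3) then give
$$\mathbb E[C_ks_k^2N_k\mid\mathcal G_k]\le8(K+d)K\,\mathbb E[C_k\operatorname{tr}H_k\mid\mathcal G_k].$$
So the first term of (7) has conditional mean at most $\frac{32(d+K)\ell}K\,\mathbb E_t\operatorname{tr}G_t$.

**Step 3 (Second term).** This term involves only the learner's draws, and we bound it by the method of Ahlswede and Winter (2002). We have $0\preceq Y_j\preceq I$, so $e^{Y_j}\preceq I+(e-1)Y_j$. We also have $\mathbb E[Y_j\mid\mathcal G_j]\preceq I/K$. Thus
$$\mathbb E[e^{Y_j}\mid\mathcal G_j]\preceq\Big(1+\frac{e-1}K\Big)I,\qquad\mathbb E[N_ke^{Y_k}\mid\mathcal G_k]\preceq e(K+d)I.$$

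The Golden–Thompson inequality states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M$ and $M'$. Fix $k$ and use it to remove the summands of $Y$ from last to first. Apply the second bound above at position $k$, and the first bound at all other positions. This yields
$$\mathbb E_t[N_k\operatorname{tr}e^Y]\le e(K+d)\,e^{e-1}d\le16d(K+d).$$
Since $e^{-\ell}\le1/(16dn)$, the second term of (7) has conditional mean at most $(d+K)/(Kn)$. This proves the first claim.

**Step 4 (Top-down users).** For these users, the law of the first $k-1$ clicks depends on the list only through its first $k-1$ entries. Given $\mathcal G_k$, those clicks are therefore independent of the draws at position $k$. Lemma 4.1, with $\xi_k$ in place of $\chi$, gives
$$\mathbb E[g_k\mid\mathcal G_k,C_1,\dots,C_{k-1}]=\xi_kH_k\varepsilon_t.$$
So the vectors $g_k-\xi_kH_k\varepsilon_t$ are martingale differences. With $\bar H=\sum_k\xi_kH_k$, it follows that
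$$\mathbb E_t\|g_t\|^2\le2\sum_k\mathbb E_t\|g_k\|^2+2\,\mathbb E_t\|\bar H\varepsilon_t\|^2.$$

Lemma 4.1 and (3) give $\mathbb E_t\|g_k\|^2\le\frac{32d}K\mathbb E_t[C_k\operatorname{tr}H_k]$. Since $\|\bar H\|\le1/4$, we have $\|\bar H\varepsilon_t\|^2\le\frac14\varepsilon_t^\top\bar H\varepsilon_t$. Finally, $\mathbb E_t[\varepsilon_t^\top\bar H\varepsilon_t]=\mathbb E_t\langle\varepsilon_t,g_t\rangle=P_t$. The second claim follows. ∎

### A.4 Proof of Lemma 5.4

**Step 1 (Potential).** Expanding the update in Algorithm 1 gives
$$\|\theta_*-\theta'_{t+1}\|^2_{V_{t+1}}=\|\varepsilon_t\|^2+\varepsilon_t^\top G_t\varepsilon_t-2\langle\varepsilon_t,g_t\rangle+g_t^\top(I+G_t)^{-1}g_t.$$
Lemma 4.1 gives $\mathbb E_t\langle\varepsilon_t,g_t\rangle=P_t$. Since $\mathbb E[C_k\mid\mathcal G_k]\le\chi_k$, we have $\mathbb E_t[\varepsilon_t^\top G_t\varepsilon_t]\le P_t$.

If $I_{t+1}=1$, projecting onto the convex set $\mathcal E_{t+1}$ does not increase the $V_{t+1}$-distance to $\theta_*$. Using $I_{t+1}\le I_t$, we get
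$$\mathbb E[I_{t+1}\|\varepsilon_{t+1}\|^2]\le\mathbb E[I_t\|\varepsilon_t\|^2]-\mathbb E[I_tP_t]+\mathbb E[I_t\|g_t\|^2].$$
All terms are finite, because $\mathcal E_t$ has diameter at most $2rS$, the matrices $V_t$ are bounded, and (3) holds.

**Step 2 (Summation).** Let $B=\sum_t\mathbb E[I_tP_t]$. As $\|\varepsilon_1\|^2\le1/K$, telescoping gives $B\le1/K+\sum_t\mathbb E[I_t\|g_t\|^2]$. By Lemmas 5.2 and 5.3,
$$B\le\frac{1+128(d+K)d\ell^2+(d+K)}K\le\frac{130(d+K)d\ell^2}K.$$
For top-down users, the same lemmas give $B\le(1+256d^2\ell)/K+B/2$. Since $\ell\ge\log16$, this implies $B\le514d^2\ell/K\le200d^2\ell^2/K$. ∎

### A.5 Proof of Theorem 2

**Step 1 (Reduction to positions).** Let $\alpha^+_k$ be the largest attractiveness in $\mathcal A_t\setminus\{A_t(1),\dots,A_t(k-1)\}$. This set contains one of the $k$ best items, so $\alpha_k^+\ge\alpha(A_t^*(k))$. By (A3), the regret at position $k$ is at most $\chi_k\big(\alpha_k^+-\alpha(A_t(k))\big)$.

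**Step 2 (Per-round regret).** Suppose that $I_t=1$, and apply Lemma 5.1(a). A probe costs at most $1$. A position filled after the calibrated items run out costs at most $v_t$. At a comparison position, $\alpha_k^+\le\alpha_{\max}+v_t$ and Theorem 1 applies. The conditional regret of round $t$ is therefore at most
$$\mathbb 1\{v_t\ge\eta\}+Kv_t+2\gamma K+\frac{3K}{2\gamma}P_t+32K\,\mathbb E_t\operatorname{tr}G_t.$$

**Step 3 (Regret decomposition).** By Lemma 5.1(c), rounds with $I_t=0$ contribute at most $2Kne^{-\ell}\le1$ in total. By Lemma 5.1(b), there are at most $640d^2\ell^2/\eta$ probes, and $\sum_tv_t\le\eta n+640d^2\ell^2$. Together with Lemmas 5.2 and 5.4,
$$R_n\le1+\frac{640d^2\ell^2}\eta+\eta Kn+640Kd^2\ell^2+2\gamma Kn+\frac{300md\ell^2}\gamma+128Kd\ell.$$
Substituting $\eta$ and $\gamma$ gives
$$R_n\le641\,d\ell\sqrt{Kn}+302\,\ell\sqrt{mdKn}+769\,Kd^2\ell^2.$$
The theorem follows because $m\ge d$. ∎

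## B Proof of Theorem 3

Let $d'=d-2\ge d/3$, and draw $\tau$ uniformly from $\{\pm1\}^{d'}$. In both constructions, the last coordinate of an item only serves to make $K$ copies distinct. The condition $n\ge d^2$ ensures that $\|\theta_*\|\le2$ and that all attractiveness values lie in $[1/4,3/4]$.

**Step 1 (Testing bound).** Two Bernoulli laws with means in $[1/4,3/4]$ that differ by $2\zeta$ have KL divergence at most $64\zeta^2/3$. Suppose that flipping $\tau_i$ changes the law of the history by at most $1/3$ in KL divergence. By Pinsker's inequality, the total variation distance is then at most $1/2$. Any statistic $F\in[0,1]$ therefore satisfies
$$\mathbb E[F\mid\tau_i=1]+\mathbb E[1-F\mid\tau_i=-1]\ge1/2.$$
Below, displayed items act as guesses of $\tau_i$. Taking $F$ to be the fraction of guesses equal to $-1$ shows that at least a quarter of them are wrong in expectation.

**Step 2 (Part a).** Let $\zeta=1/(8\sqrt{Kn})$ and $\theta_*=(1,\,2\zeta\sqrt{d'}\,\tau,\,0)$. In every round, offer the items $\frac12(1,\,x/\sqrt{d'},\,j/K)$ for $x\in\{\pm1\}^{d'}$ and $j\in[K]$. Their attractiveness is $\frac12+\zeta\langle x,\tau\rangle$, and the clicks are independent.

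Each displayed item loses $2\zeta$ for every $i$ with $x_i\ne\tau_i$. By the chain rule, flipping $\tau_i$ gives KL divergence at most $Kn\cdot64\zeta^2/3=1/3$. By Step 1, the regret averaged over $\tau$ is at least
$$d'\cdot2\zeta\cdot\frac{Kn}4=\frac{d'\sqrt{Kn}}{16}\ge\frac{d\sqrt{Kn}}{48}.$$

**Step 3 (Part b).** Let $n'=\lfloor n/d'\rfloor$, $\zeta=1/(8\sqrt{n'})$ and $\theta_*=(1,\,2\zeta\tau,\,0)$. Split the first $d'n'$ rounds into $d'$ blocks of length $n'$. Any later rounds repeat the last block, and we discard their nonnegative regret.

In block $i$, offer the items $\frac12(1,\,\pm\mathbf e_i,\,j/K)$ for $j\in[K]$, where $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^{d'}$. In each round, the user draws one sign, which is positive with probability $\frac12+\zeta\tau_i$, and clicks exactly the displayed items with that sign. The click probabilities are then $\frac12\pm\zeta\tau_i$, as the model requires.

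A round reveals only this sign, so flipping $\tau_i$ gives KL divergence at most $n'\cdot64\zeta^2/3=1/3$. Each displayed item of the wrong sign loses $2\zeta$. By Step 1 and $n'\ge n/(2d')$, the averaged regret is at least
$$d'\cdot2\zeta\cdot\frac{Kn'}4=\frac{d'K\sqrt{n'}}{16}\ge\frac{K\sqrt{dn}}{40}.$$

In each part, some $\tau$ has regret at least the average. ∎

## C Table of Notations

| Notation | Meaning |
|---|---|
| $n,\ K,\ d,\ L$ | Rounds, positions, dimension, bound on items per round |
| $\alpha,\ \chi_t$ | Attractiveness and examination probability |
| $\hat\theta_t,\ V_t,\ \varepsilon_t$ | Main estimate, its matrix, and its rescaled error |
| $\bar\theta_t,\ W_t,\ \mathcal E_t$ | Probe estimate, its matrix, and its confidence set |
| $\mathcal B_t,\ v_t$ | Calibrated items, and attractiveness bound for the others |
| $\Delta_b,\ z_b$ | Estimated gap and comparison vector of item $b$ |
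| $\Sigma,\ \sigma$ | Design matrix of a position and the trace of its square root |
| $g_t,\ G_t,\ P_t$ | Update direction, matrix increment and progress of a round |
| $\gamma,\ \eta,\ \ell$ | Exploration budget, probe threshold, logarithmic factor |
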